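# Optimal Decision Rules under Miscalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk predictor is known to have calibration error at most $\alpha$. What is the best way to act on it? Rothblum and Yona found the deterministic threshold with the least worst-case regret, for maximum and for expected calibration error. We solve the problem over all decision rules, including randomized ones, for every $L_q$ calibration error with $1\le q\le\infty$, every $\alpha$ and every cost structure.

The optimal rule is an explicit random perturbation of the prediction. Its worst-case regret is always strictly below that of the best threshold, even when it competes with arbitrary post-processings. For small $\alpha$ the regret is halved if and only if $q\ge3/2$. We also determine the exact minimax regret when the distribution of predictions is known, when there are many outcomes and actions, and when miscalibration is measured by distance to calibration.

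## 1 Introduction

Suppose a physician uses a predicted risk to decide whether to treat a patient. The costs of the two possible mistakes determine a *therapeutic threshold* $t\in(0,1)$, and treatment helps exactly when the true risk exceeds $t$. With a calibrated predictor, comparing the prediction with $t$ is optimal. Usually, though, the physician has only an upper bound $\alpha$ on the calibration error.

Rothblum and Yona [RY22] proposed minimizing the worst-case regret over all predictors and populations that satisfy this bound. Their main theorem gives the best threshold in closed form for maximum calibration error (MCE) and expected calibration error (ECE). In the units of Section 2, its worst-case regret in both cases is
$$\min\{\alpha,\tau\},\qquad\text{where }\tau=\min\{t,1-t\}.$$

### 1.1 From thresholds to general decision rules

Can another kind of rule do better? Take $t=0.05$, an MCE bound of $0.03$, and a prediction of $0.04$. The true risk may lie anywhere in $[0.01,0.07]$. Treating can lose $0.04$ and withholding treatment can lose $0.02$. Treating with probability $1/3$ loses at most $0.04/3$. This is Manski's diversification argument [Man09].

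The argument relies on a separate error bound for each prediction. Under an averaged measure such as ECE, the true risk at a given prediction can be anything. The adversary chooses both where the population lies and how to spend a shared error budget, and hedging at one prediction creates a target for a perfectly calibrated population placed there. We solve this game exactly.

Our contributions are:

**(1) The exact minimax regret and an optimal rule.** Theorem 1 covers every $q$, $\alpha$ and $t$. The upper bound holds against all post-processings of the predictor. The lower bound holds already against thresholds, the benchmark of [RY22]. Three cases are compared with the earlier value below.

| | $\alpha\le\tau$ | $\alpha\ge\tau$ |
|---|---|---|
| Best threshold, MCE or ECE [RY22] | $\alpha$ | $\tau$ |
| Best rule, MCE | $\alpha/2$ | $\min\{\tau-\frac{\tau^2}{2\alpha},\ \tau(1-\tau)\}$ |
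| Best rule, $L_2$ error | $\alpha/2$ | $\min\{\frac{\tau\alpha^2}{\alpha^2+\tau^2},\ \tau(1-\tau)\}$ |
| Best rule, ECE | $\frac{\alpha(1-\tau)}{\alpha+1-\tau}$ | $\tau(1-\tau)$ |

**(2) Knowledge of the level sets.** Rothblum and Yona ask what changes when the distribution of predictions is available. For atomless distributions we find the best threshold in their setting (Proposition 1). Against all post-processings we find the best rule, also under partial knowledge and general error measures (Theorem 2).

**(3) Many outcomes and actions.** Theorem 2 extends to all finite decision problems. For $q>1$ and small $\alpha$, under a nondegeneracy condition, the minimax regret is exactly $\alpha$ times an explicit geometric constant (Theorem 3).

**(4) Distance to calibration.** Under this weaker guarantee the optimal regret was known to have order $\sqrt\alpha$ [HWY25, GSTT26]. We find its exact value for every $t$. We also show that the best guarantee a single perturbation can give to all decision-makers with utilities in $[0,1]$ is exactly $\sqrt{\alpha/2}$, for $\alpha\le1/2$ (Theorem 4).

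**Organization.** Sections 2 and 3 give the setup and define regret. Section 4 treats deterministic rules. Section 5 states the main theorem, and Section 6 its extensions. Related work and open questions follow in Sections 7 and 8. The remaining proofs are in the appendix.

## 2 Preliminaries

**Risk predictors.** Let $v\in[0,1]$ be the prediction for a random individual and $y\in\{0,1\}$ the outcome. An *instance* consists of the law $\mu$ of $v$ and the function $\eta(v)=\mathbb E[y\mid v]$. All functions are Borel.

**Decision rules.** A *rule* $h:[0,1]\to[0,1]$ treats an individual with probability $h(v)$. It is *deterministic* if its values lie in $\{0,1\}$.

### 2.1 Calibration

The $L_q$ calibration error of an instance is
$$\mathrm{CE}_q=\|\eta(v)-v\|_{L_q(\mu)}.$$
ECE is the case $q=1$ and MCE is the case $q=\infty$. Throughout, $r$ is the conjugate exponent, so $1/q+1/r=1$.

### 2.2 Utility

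The utility of a rule is
$$\Lambda(h)=\mathbb E[h(v)(y-t)].$$
The symmetric Net Benefit of [RY22] is $\Lambda/\tau$, with $t=j^\star/m$ in their notation. They place predictions on a grid of width $1/m$, while we use the whole interval. On the grid, the upper bound of Theorem 1 is unchanged, and the lower bound loses $O(m^{-1/2})$ as $m\to\infty$ (see the end of Appendix A).

## 3 From Threshold Regret to General Regret

We use two benchmarks:
$$\mathrm{reg}_{\rm thr}(h)=\sup_{s\in\mathbb R}\Lambda(\mathbf 1[v>s])-\Lambda(h),\qquad \mathrm{reg}_{\rm all}(h)=\sup_{h'}\Lambda(h')-\Lambda(h).$$
The first is the regret of [RY22]. The second is at least as large, and it equals $\mathbb E\,\rho(h(v),\eta(v))$, where
$$\rho(h,\eta)=(\eta-t)_+-h(\eta-t)=\max\{(1-h)(\eta-t),\ h(t-\eta)\}.$$

## 4 Treating deterministically

The value found in [RY22] is a barrier for all deterministic rules.

**Lemma 1.** *For every $q$ and either benchmark, the least worst-case regret of a deterministic rule under $\mathrm{CE}_q\le\alpha$ is $\min\{\alpha,\tau\}$.*

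*Proof.* Thresholding at $t$ has regret at most $\alpha$, because $\rho(\mathbf 1[v>t],\eta)\le|\eta-v|$. One of the two constant rules has regret at most $\tau$. Conversely, put all the mass at $v=t$ and let $\eta(t)=t\pm\min\{\alpha,\tau\}$, with the sign that makes $h(t)$ wrong. ∎

## 5 Randomized decision-making under miscalibration

**The value.** Let $N(\pi)$ be the $L_r$ norm of a centered Bernoulli variable with parameter $\pi$:
$$N(\pi)=\big(\pi(1-\pi)^r+(1-\pi)\pi^r\big)^{1/r}.$$
For $q=1$ set $N(\pi)=\max\{\pi,1-\pi\}$. Define
$$\Gamma_q(\alpha)=\max_{\pi\in[0,1]}\min\{\alpha N(\pi),\ \pi(1-t),\ (1-\pi)t\}.$$
For $q<\infty$, let $f(\beta)=\Gamma_q(\beta^{1/q})$, and let $\bar f$ be the least concave majorant of $f$ on $[0,\infty)$. Put
$$V_q(\alpha)=\bar f(\alpha^q),\qquad V_\infty(\alpha)=\Gamma_\infty(\alpha).$$

**The rule.** For $q<\infty$, let $\lambda\ge0$ be any supergradient of $\bar f$ at $\alpha^q$, and set
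$$\Psi_v(w)=\max_{\eta\in[0,1]}\{w\eta-\lambda|\eta-v|^q\}.\tag{1}$$
For $q=\infty$, let $\Psi_v(w)$ be the maximum of $w\eta$ over $\eta\in[v-\alpha,v+\alpha]\cap[0,1]$. Draw $U$ uniformly from $[0,1]$ and form the *hedged prediction*
$$\tilde v=\Psi_v(1-U)-\Psi_v(-U).\tag{2}$$
Our rule applies the therapeutic threshold to $\tilde v$, so $\hat h(v)=\Pr[\tilde v>t]$.

**Theorem 1 (Optimal rules under miscalibration).** *Let $1\le q\le\infty$, $\alpha>0$ and $0<t<1$.*

*(a) On every instance with $\mathrm{CE}_q\le\alpha$, we have $\mathrm{reg}_{\rm all}(\hat h)\le V_q(\alpha)$.*

*(b) For every rule $h$ and every $\varepsilon>0$, some instance with $\mathrm{CE}_q\le\alpha$ and at most three prediction values has $\mathrm{reg}_{\rm thr}(h)\ge V_q(\alpha)-\varepsilon$.*

*(c) If $q=1$ or $q\ge3/2$, then $V_q=\Gamma_q$. For $q\in\{1,2,\infty\}$ the values are those in the table of Section 1.1.*

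*(d) In all cases, $\frac12\min\{\alpha,\tau\}\le V_q(\alpha)<\min\{\alpha,\tau\}$. If $q\ge3/2$, then $V_q(\alpha)=\alpha/2$ for all $\alpha\le\tau$. If $1<q<3/2$, then $V_q(\alpha)=c_q\alpha$ for all small $\alpha$, where $c_q=\max_\pi N(\pi)\in(\frac12,1)$.*

Thus $V_q(\alpha)$ is the minimax regret for both benchmarks, and no deterministic threshold is ever optimal. Evaluating (1) gives the following forms of the hedged prediction.

- **MCE.** Here $\tilde v$ is uniform on $[v-\alpha,v+\alpha]\cap[0,1]$. This is Manski's rule, applied to each level set.
- **$L_q$ error with $3/2\le q<\infty$ and $\alpha\le\tau$.** Take $\lambda=\alpha^{1-q}/(2q)$. If $v$ is at distance at least $2^{r-1}\alpha$ from $0$ and $1$, then
$$\tilde v=v+\frac{2^{r-1}\alpha}{r}\big((1-U)^r-U^r\big).$$
The noise has a Tukey lambda distribution. For $q=2$ it is uniform on $[-\alpha,\alpha]$.
- **ECE.** Take $\lambda=\big(\frac{1-\tau}{\alpha+1-\tau}\big)^2$ if $\alpha\le\tau$, and $\lambda=0$ otherwise. Then
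$$\tilde v=v+(1-v)(1-U-\lambda)_+-v(U-\lambda)_+.$$

The gain from randomization depends on how easily the adversary can concentrate its error on a small group. Under ECE this is easiest, and $V_1(\alpha)/\alpha\to1$ as $\alpha\to0$. Once $q\ge3/2$, the full factor of two is available.

The proof, in Appendix A, has four parts:

1. After the error is given a price $\lambda$, the rule (2) is optimal at each prediction. Its penalized regret is witnessed by two risks whose average is $t$.
2. Hölder's inequality gives the least error needed to produce such a pair. This yields the upper bound.
3. The shape of $N$ gives the closed forms and the transition at $q=3/2$.
4. Extremal pairs are rearranged into instances on which a threshold makes every decision correctly. This yields the lower bound.

## 6 Extensions

### 6.1 Knowledge of the level sets

We start with the question as posed in [RY22], for deterministic thresholds and threshold regret.

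**Proposition 1.** *Let $\mu$ be known and atomless, with quantile function $Q$. A threshold that leaves mass $x$ untreated has worst-case $\mathrm{reg}_{\rm thr}$ equal to $\max\{c_-(x),c_+(x)\}$. Under MCE at most $\alpha$,*
$$c_-(x)=\int_0^x(\min\{1,Q+\alpha\}-t)_+,\qquad c_+(x)=\int_x^1(t-\max\{0,Q-\alpha\})_+.$$
*Under ECE at most $\alpha$,*
$$c_-(x)=\max_{0\le z\le x}\min\Big\{(1-t)z,\ \alpha+\int_{x-z}^x(Q-t)\Big\},$$
$$c_+(x)=\max_{0\le z\le1-x}\min\Big\{tz,\ \alpha+\int_x^{x+z}(t-Q)\Big\}.$$
*In both cases $c_-(x)=c_+(x)$ has a solution, and every solution gives an optimal threshold.*

Against all post-processings we can optimize over all rules, in greater generality. Let $\phi:[0,1]^2\to[0,\infty)$ be continuous with $\phi(v,v)=0$. Let $\mathcal M$ be a nonempty convex set of atomless laws. It may be a single law, or all atomless laws whose distribution functions lie in a confidence band computed from unlabeled data.

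Let $h_\lambda$ be the rule obtained from (1) and (2) with $\phi(v,\eta)$ in place of $|\eta-v|^q$. Define
$$g_\lambda(v)=\min_{h}\max_{\eta}\{\rho(h,\eta)-\lambda\phi(v,\eta)\}.$$

**Theorem 2 (Optimal rules with side information).** *Let $\beta>0$. Over instances with $\mu\in\mathcal M$ and $\mathbb E\,\phi(v,\eta(v))\le\beta$, the minimax value of $\mathrm{reg}_{\rm all}$ is*
$$\min_{\lambda\ge0}\Big\{\lambda\beta+\sup_{\mu\in\mathcal M}\int g_\lambda\,d\mu\Big\}.\tag{3}$$
*It is attained by $h_\lambda$ for any minimizing $\lambda$.*

So the side information enters the optimal rule only through the number $\lambda$.

### 6.2 Many outcomes and actions

Now let $v$ and $\eta(v)$ lie in the probability simplex $\Delta$ on $K\ge2$ outcomes. Each action $a$ in a finite set $A$ has a utility vector $u_a\in\mathbb R^K$. A rule returns a distribution $h$ on $A$. Write
$$u_h=\sum_ah_au_a,\qquad \rho(h,\eta)=\max_a\langle u_a-u_h,\eta\rangle,\qquad \mathrm{reg}_{\rm all}=\mathbb E\,\rho(h(v),\eta(v)).$$

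Fix a norm on $H=\{z:\sum_kz_k=0\}$, and let $\mathrm{CE}_q$ be the $L_q(\mu)$ norm of $\|\eta(v)-v\|$. Put $\|u\|_*=\max\{\langle u,z\rangle:z\in H,\ \|z\|\le1\}$. The *tie set* $A(x)$ is the set of optimal actions at $x\in\Delta$. For $q>1$ define
$$C_q=\max_\pi\Big(\sum_a\pi_a\|u_a-u_\pi\|_*^r\Big)^{1/r},$$
where $\pi$ ranges over distributions supported on some tie set.

**Theorem 3 (General decision problems).**

*(a) Formula (3) holds in this setting, for continuous $\phi\ge0$ on $\Delta^2$ vanishing on the diagonal.*

*(b) Let $1<q\le\infty$ and $C_q>0$. Assume every tie set is contained in the tie set of a point with positive coordinates. Then for all small $\alpha$, the minimax value of $\mathrm{reg}_{\rm all}$ over all instances with $\mathrm{CE}_q\le\alpha$ is exactly $C_q\alpha$.*

*(c) For the Euclidean norm and $q\ge3/2$, $C_q$ is the maximum, over tie sets $S$, of the radius of the smallest ball containing the projections of $\{u_a:a\in S\}$ onto $H$.*

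For example, take $K$-class classification with 0/1 utility, the Euclidean norm and $q\ge3/2$. For small $\alpha$ the minimax regret is $\alpha\sqrt{1-1/K}$. Every deterministic rule can be made to suffer $\alpha\sqrt2$ at the uniform prediction.

### 6.3 Distance to calibration

We return to binary outcomes. Following [BGHN23, HWY25], assume only that $(v,y)$ is jointly distributed with some $b\in[0,1]$ such that
$$\mathbb E[y\mid b]=b\qquad\text{and}\qquad\mathbb E|v-b|\le\alpha.$$
The decision-maker sees $v$, and the benchmark is the best response to $b$. For a treatment decision the regret is therefore $\mathbb E(b-t)_+-\Lambda(h)$.

**Theorem 4 (Exact regret under distance to calibration).**

*(a) For all $t$ and $\alpha>0$, the minimax regret is $V_2\big(\sqrt{(1-\tau)\alpha}\big)$. For $\alpha\le\tau^2/(1-\tau)$ this equals $\frac12\sqrt{(1-\tau)\alpha}$.*

*(b) Add uniform noise on $[-\sqrt{2\alpha},\sqrt{2\alpha}]$ to $v$ and clip to $[0,1]$. In every finite decision problem with utilities in $[0,1]$, best responding to the result has regret at most $\sqrt{\alpha/2}$. For $\alpha\le1/2$, no rule guarantees less, even for 0/1 utility alone.*

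## 7 Further Related Work

**Calibration and decisions.** The closest work is [RY22], from which we take the problem and the idea of reducing to instances with few level sets. Later papers bound the regret of a decision-maker who takes predictions at face value, and design calibration measures for that purpose [KLST23, HW24, RSB+25, BHNU26]. In particular, the bound $\mathrm{reg}_{\rm all}\le\mathrm{ECE}$ used in Lemma 1 appears as Proposition 3.1 of [RSB+25]. Kiyani et al. [KHPR25] study robust rules under partial calibration, with worst-case utility as the objective.

**Adding noise.** Hartline, Wu and Yang [HWY25] introduced the problem in Theorem 4(b). They proved an upper bound of $O(\sqrt\alpha)$ and a lower bound of $\sqrt\alpha/2$. Gopalan et al. [GSTT26] use uniform noise and treat broader benchmarks, again up to constant factors. Our upper bound follows their strategy of trading bias against smoothness. The exact values and the matching instances are what we add.

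**Minimax regret.** Fractional treatment for a risk known to lie in an interval is due to Manski [Man09], and the MCE case of Theorem 1(a) follows from his formula. The multiplier argument behind (3) is standard in distributionally robust optimization [BM19, GK23]. The new ingredient in Theorem 2 is the explicit solution (2). Bitar [Bit24] shows that an enclosing-ball radius governs regret for a single decision over a type-1 Wasserstein ball with a given center, which is related to Theorem 3(c). The constant $c_q^r$ is the largest $r$-th absolute central moment of a $[0,1]$-valued variable, studied in [EFWZ12].

## 8 Discussion

Theorem 1 settles the distribution-free problem for binary decisions under every $L_q$ calibration error. Its guarantees concern the worst case, and we have not evaluated the rules on clinical data. Where randomized treatment is unacceptable, the theorem gives the exact cost of that restriction.

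Two questions remain. When $\mu$ is known, we have not determined the best *randomized* rule against the *threshold* benchmark. For general decision problems and large $\alpha$, we have the variational formula (3) but no closed form.

## A Proof of Theorem 1

A *balanced pair* consists of a prediction $v$ and a random risk $\eta$ with mean $t$. The risk equals $\eta^+\in(t,1]$ with probability $\pi$, and $\eta^-\in[0,t)$ otherwise. The pair's *error* is $\|\eta-v\|_q$ and its *gain* is
$$R=\pi(\eta^+-t)=(1-\pi)(t-\eta^-).$$
Every treatment probability $h$ has $\mathbb E\,\rho(h,\eta)=(1-h)R+hR=R$.

### Part 1: The decision at a single prediction

**Lemma 2.** *Let $J\subseteq[0,1]$ be a compact interval containing $v$. Let $\chi:J\to[0,\infty)$ be continuous with $\chi(v)=0$. Define*
$$\Psi(w)=\max_{\eta\in J}\{w\eta-\chi(\eta)\},\qquad G(h)=\max_{\eta\in J}\{\rho(h,\eta)-\chi(\eta)\}.$$
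*Then $h_0=\Pr[\Psi(1-U)-\Psi(-U)>t]$ minimizes $G$ on $[0,1]$. Moreover, either $G(h_0)=0$, or $G(h_0)=R-\mathbb E\chi(\eta)$ for a balanced pair at $v$ with both risks in $J$.*

*Proof.* Taking $\eta=v$ shows $G\ge0$. We have $G=\max\{F_+,F_-\}$, where
$$F_+(h)=\Psi(1-h)-(1-h)t,\qquad F_-(h)=\Psi(-h)+ht.$$
The difference $F_+(h)-F_-(h)=\Psi(1-h)-\Psi(-h)-t$ is continuous, and it is nonincreasing because $\Psi$ is convex. The set where it is positive has length $h_0$. Hence $G(h_0)=F_+(h_0)$ if $h_0>0$, and $G(h_0)=F_-(h_0)$ if $h_0<1$.

Suppose $h_0>0$, and let $\eta^+$ attain the maximum in $F_+(h_0)$. Then $\eta^+\ge t$, since otherwise the same point would give $F_-(h_0)>F_+(h_0)$. So for $h<h_0$,
$$G(h)\ge(1-h)(\eta^+-t)-\chi(\eta^+)\ge G(h_0).$$
Symmetrically, if $h_0<1$, then a maximizer $\eta^-$ in $F_-(h_0)$ satisfies $\eta^-\le t$, and $G(h)\ge G(h_0)$ for $h>h_0$. This proves optimality.

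If $h_0\in\{0,1\}$, then $G(h_0)=\Psi(0)=0$. Otherwise both $\eta^+$ and $\eta^-$ attain $G(h_0)$. If one of them equals $t$, then $G(h_0)=-\chi(t)$, which forces $G(h_0)=0$. If neither does, average them with the weights that give mean $t$. ∎

### Part 2: The upper bound

A gain $R>0$ and a weight $\pi$ determine $\eta^+=t+R/\pi$ and $\eta^-=t-R/(1-\pi)$. These lie in $[0,1]$ exactly when
$$\pi\in I(R):=\big[R/(1-t),\ 1-R/t\big].$$
Let $B$ be the indicator of $\eta=\eta^+$. By Hölder's inequality,
$$R=\mathbb E[(B-\pi)(\eta-v)]\le N(\pi)\,\|\eta-v\|_q.$$
For $q>1$, equality holds at the point $v\in(\eta^-,\eta^+)$ with
$$\frac{v-\eta^-}{\eta^+-v}=\Big(\frac{\pi}{1-\pi}\Big)^{r-1}.\tag{4}$$
For $q=1$, it holds when $v$ is the more likely of the two risks. Therefore:

> $(\ast)$ A balanced pair with gain $R>0$ and error at most $\alpha$ exists if and only if $R\le\Gamma_q(\alpha)$.

For $q=\infty$, apply Lemma 2 with $\chi=0$ and $J=[v-\alpha,v+\alpha]\cap[0,1]$. By $(\ast)$, we get $\rho(\hat h(v),\eta)\le\Gamma_\infty(\alpha)$ for all $\eta\in J$. This proves (a) for MCE.

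For $q<\infty$, write $\beta=\alpha^q$ and $V=V_q(\alpha)$. The choice of $\lambda$ gives $f(c)-\lambda c\le V-\lambda\beta$ for all $c\ge0$. Taking $c=0$ shows $V-\lambda\beta\ge0$. By $(\ast)$, every balanced pair satisfies $R-\lambda\,\mathbb E|\eta-v|^q\le V-\lambda\beta$. Lemma 2 now yields
$$\rho(\hat h(v),\eta)-\lambda|\eta-v|^q\le V-\lambda\beta\qquad\text{for all }v,\eta\in[0,1].\tag{5}$$
Integrating (5) proves (a).

### Part 3: Closed forms

**Lemma 3.** *For $1\le r<\infty$ there is $\pi_r\in(0,\frac12]$ such that $N$ is nondecreasing and log-concave on $(0,\pi_r]$, and nonincreasing on $[\pi_r,\frac12]$. If $r\le3$, one can take $\pi_r=\frac12$. If $r>3$, then $N(\pi_r)>N(\frac12)=\frac12$.*

*Proof.* Let $M=N^r$, which is symmetric about $\frac12$. For $r\le2$, the function $M(s)=s(1-s)(s^{r-1}+(1-s)^{r-1})$ is a product of positive concave functions, so it is log-concave. For $r\ge2$,
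$$M''(s)=r(r-1)\big[s(1-s)^{r-2}+(1-s)s^{r-2}\big]-2r\big[s^{r-1}+(1-s)^{r-1}\big].$$
The first bracket is at most the second, with equality at $s=\frac12$. So $M$ is concave for $2\le r\le3$. By symmetry, this settles $r\le3$.

For $r>3$ we have $M''(\frac12)>0$. Put $x=s/(1-s)$. Then
$$M'(s)=(1-s)^rP(x),\qquad P(x)=1-rx+rx^{r-1}-x^r.$$
Since $P(0)=1$ and $P$ is negative just below $1$, it has a zero $x_r\in(0,1)$. By symmetry, $1$ and $1/x_r$ are zeros too.

The function $P''(x)=r(r-1)x^{r-3}(r-2-x)$ has just one positive zero. By Rolle's theorem, $P$ has no further positive zeros and $P'$ has none in $(0,x_r]$. So $P$ is positive and decreasing on $(0,x_r)$, and negative on $(x_r,1)$. Take $\pi_r=x_r/(1+x_r)$. Then $M'$ is positive and decreasing before $\pi_r$, and negative between $\pi_r$ and $\frac12$. ∎

The reflection $(v,\eta,h,t)\mapsto(1-v,1-\eta,1-h,1-t)$ lets us assume $t\le\frac12$ for the rest of this appendix. For $q=1$ put $\pi_r=0$.

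The interval $I(R)$ is nonempty exactly when $R\le t(1-t)$, and it then contains $t$. If it contains some $\pi>\frac12$, it also contains $1-\pi$. So $N$ is maximized on $I(R)$ at
$$\pi(R)=\begin{cases}\min\{\pi_r,\ 1-R/t\}&\text{if }t\le\pi_r,\\ \max\{\pi_r,\ R/(1-t)\}&\text{if }t>\pi_r.\end{cases}$$
The least error of a pair with gain $R$ is $e(R)=R/N(\pi(R))$, which is continuous and strictly increasing. By $(\ast)$, $\Gamma_q$ is the inverse of $e$ until it reaches $t(1-t)$, and is constant afterwards. In particular, for $q<\infty$, if $e$ is convex then so is $e^q$, and $f$ is concave.

Suppose $t\le\pi_r$, which always holds when $q\ge3/2$. Then $\pi(R)$ is concave and nonincreasing. By Lemma 3, $-\log N(\pi(R))$ is convex and nondecreasing, and hence so is $1/N(\pi(R))$. Multiplying by $R$ shows that $e$ is convex. For $q=1$, the function $e(R)=R(1-t)/(1-t-R)$ is convex as well. So $V_q=\Gamma_q$ in these cases.

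For $q\ge3/2$ and $R\le t/2$ we have $e(R)=2R$. For $R\ge t/2$,
$$e(R)=\frac{t^2}{2(t-R)}\quad(q=\infty),\qquad e(R)^2=\frac{Rt^2}{t-R}\quad(q=2).$$
Inverting these formulas and the one for $q=1$ gives the table. This proves (c).

For (d), the choice $\pi=\frac12$ gives the lower bound. Also $V_q\le t(1-t)<\tau$, and the table gives $V_1(\alpha)<\alpha$.

For $q>1$, we have $N^r\le2\pi(1-\pi)\le\frac12$, so $c_q=\max N<1$. Since $\Gamma_q(\alpha)\le c_q\alpha$ and $\beta\mapsto\beta^{1/q}$ is concave for finite $q$, we get $V_q(\alpha)\le c_q\alpha$. Equality holds whenever $c_q\alpha\le\min\{\pi_r(1-t),(1-\pi_r)t\}$. Lemma 3 now completes (d).

### Part 4: The lower bound

Fix a rule $h$ and a small $\varepsilon>0$, and write $V=V_q(\alpha)$. Call a finitely supported instance *ordered* if every atom with $\eta<t$ has a smaller prediction than every atom with $\eta>t$. On such an instance $\mathrm{reg}_{\rm thr}=\mathrm{reg}_{\rm all}$.

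It suffices to find an ordered instance with at most three atoms, error at most $\alpha+\varepsilon$, and regret at least $V-\varepsilon$. Indeed, we can then multiply $\eta(v)-v$ by $\alpha/(\alpha+\varepsilon)$. This restores the error bound and moves $\eta$ by at most $\varepsilon$ in $L_1$, so $\mathrm{reg}_{\rm thr}$ stays at least $V-2\varepsilon$.

**Splitting a pair.** Consider a balanced pair at $v$. By the pigeonhole principle, there are predictions $v'<v''$ within $\varepsilon$ of $v$ with $|h(v')-h(v'')|\le\varepsilon$. Give the risk $\eta^-$ the prediction $v'$, and give $\eta^+$ the prediction $v''$. The result is an ordered instance. Its error has grown by at most $\varepsilon$, and its regret is
$$R\,(1-h(v'')+h(v'))\ge R-\varepsilon.$$
Together with $(\ast)$, this proves (b) whenever $V=\Gamma_q(\alpha)$.

**The remaining case.** Suppose $\bar f(\beta)>f(\beta)$, where $\beta=\alpha^q$. By Part 3, this requires $1<q<3/2$ and $t>\pi_r$.

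The concave function $c\mapsto\min\{c_qc^{1/q},t(1-t)\}$ dominates $f$. It equals $f$ wherever $f\le\pi_r(1-t)$ or $f=t(1-t)$, so $\bar f=f$ at those points. Let $(\beta_1,\beta_2)$ be the maximal interval around $\beta$ on which $\bar f>f$. There $\bar f$ is affine with slope $\lambda>0$, and the values $R_i=f(\beta_i)=\bar f(\beta_i)$ satisfy
$$\pi_r(1-t)\le R_1<R_2\le t(1-t),\qquad e(R_i)^q=\beta_i.$$
Take the least-error pairs with these gains, and let $v_1,v_2$ be their predictions. Their weights are $\pi_i=R_i/(1-t)$. Hence
$$\eta_1^+=\eta_2^+=1,\qquad \pi_1<\pi_2\le\tfrac12,\qquad \eta_1^->\eta_2^-\ge0.$$

We claim that $v_1<v_2$. Put $h_i=\hat h(v_i)$ and $d_i=v_i-\eta_i^-$. Since $R_i-\lambda\beta_i=V-\lambda\beta$, inequality (5) is tight on average over each pair. It is therefore tight at all four atoms.

Suppose $v_1\ge v_2$. Tightness at $\eta=1$ reads
$$(1-h_i)(1-t)=V-\lambda\beta+\lambda(1-v_i)^q,$$
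so $h_1\ge h_2$. By (4), $d_1<d_2$. Each $\eta_i^-$ maximizes the left side of (5) at $v_i$, and $\eta_1^-$ is an interior point. The first-order conditions give
$$h_1=\lambda q\,d_1^{\,q-1}<\lambda q\,d_2^{\,q-1}\le h_2.$$
This contradiction proves the claim.

By (4) we also have $d_2\le1-v_2$. Therefore
$$(1-v_1)^q>(1-v_2)^q\ge\beta_2>\beta>\beta_1.\tag{6}$$

Mix the two pairs so that the mean of $|\eta-v|^q$ is $\beta$. The mean gain is then $V$. Divide this mixture into two populations. The first contains the whole atom $(v_1,1)$ and enough of the atom $(v_1,\eta_1^-)$ to make its mean of $|\eta-v|^q$ exactly $\beta$. This is possible by (6). The second population is the remainder. Its mean is also $\beta$, and it is supported on
$$(v_1,\eta_1^-),\qquad(v_2,\eta_2^-),\qquad(v_2,1).$$

Now split both pairs, with $\varepsilon<(v_2-v_1)/2$. Each population becomes an ordered instance with error at most $\alpha+\varepsilon$. A weighted average of their two regrets is at least $V-\varepsilon$, so one of them is the required instance. ∎

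**Grids.** Among the $k+1$ grid points nearest to $v$, two have $h$-values within $1/k$ of each other. Taking $k=\lceil\sqrt m\rceil$ shows that, for large $m$, Part 4 works on the grid with $\varepsilon=O(m^{-1/2})$.

## B Proofs of Proposition 1 and Theorem 2

**Proposition 1.** Index individuals by their quantile. A lower competing threshold also treats an interval $[x-z,x]$, and gains $\int_{x-z}^x(\eta-t)$.

Under MCE the adversary takes $\eta=\min\{1,Q+\alpha\}$. This is nondecreasing, so the best $z$ collects exactly the positive part of the integrand. Under ECE the adversary can raise $\int_{x-z}^x\eta$ above $\int_{x-z}^xQ$ by exactly $\min\{\alpha,\int_{x-z}^x(1-Q)\}$. In both cases the largest gain is $c_-(x)$. Higher competing thresholds give $c_+(x)$ in the same way.

Both functions are continuous and nonnegative. The function $c_-$ is nondecreasing with $c_-(0)=0$, and $c_+$ is nonincreasing with $c_+(1)=0$. So they cross, and any crossing minimizes their maximum. ∎

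**Theorem 2: upper bound.** We have $g_\lambda\ge0$, and $g_\lambda(v)$ is Lipschitz in $\lambda$ uniformly in $v$. Since $\beta>0$, the minimum in (3) is attained. By Lemma 2,
$$\rho(h_\lambda(v),\eta)\le g_\lambda(v)+\lambda\phi(v,\eta)\qquad\text{for all }v,\eta.$$
Integrating gives the upper bound.

**Theorem 2: lower bound.** We use Lyapunov's convexity theorem in the following form. If $\mu$ is atomless, $F$ is bounded and $\mathbb R^n$-valued, and $0\le w\le1$, then some measurable set $E$ has $\int_EF\,d\mu=\int wF\,d\mu$.

Fix a rule $h$. Let $\mathcal S$ be the set of points $(\mathbb E\phi,\mathbb E\rho)$ arising from instances with $\mu\in\mathcal M$. We first show that $\mathcal S$ is convex. Take instances $(\mu_1,\eta_1)$ and $(\mu_2,\eta_2)$, and $\theta\in(0,1)$. Put
$$\mu=\theta\mu_1+(1-\theta)\mu_2\in\mathcal M,\qquad w=\theta\,d\mu_1/d\mu.$$
Apply Lyapunov's theorem to the four functions $\phi(v,\eta_i(v))$ and $\rho(h(v),\eta_i(v))$. Using $\eta_1$ on $E$ and $\eta_2$ elsewhere realizes the convex combination.

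It follows that $\omega(c)=\sup\{R:(c',R)\in\mathcal S,\ c'\le c\}$ is concave and nondecreasing on $[0,\infty)$. It is finite, since regret is bounded and $\eta(v)=v$ has zero error. The worst-case regret of $h$ is $\omega(\beta)$.

Let $\lambda\ge0$ be a supergradient of $\omega$ at $\beta$. Every instance with $\mu\in\mathcal M$ then satisfies
$$\mathbb E[\rho-\lambda\phi]\le\omega(\beta)-\lambda\beta.$$
Choose $\eta(v)$ to maximize $\rho(h(v),\eta)-\lambda\phi(v,\eta)$ over a fine finite net. By uniform continuity, the left side is at least $\int g_\lambda\,d\mu-\varepsilon$. Taking the supremum over $\mu$ and letting $\varepsilon\to0$ shows that $\omega(\beta)$ is at least (3). ∎

## C Proof of Theorem 3

**Part (a).** Let $h_\lambda(v)$ be the lexicographically first minimizer in the definition of $g_\lambda(v)$, which is a Borel function of $v$. With this choice replacing Lemma 2, the proof of Theorem 2 applies unchanged.

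**Part (b): upper bound.** Write $C=C_q$, $W(v)=\max_a\langle u_a,v\rangle$ and $D=\max_{a,a'}\|u_a-u_{a'}\|_*$.

If $S\subseteq A$ lies in no tie set, then $\min_v\max_{a\in S}(W(v)-\langle u_a,v\rangle)>0$ by compactness. There are finitely many such $S$. So for some $\gamma>0$, every set
$$S(v)=\{a:W(v)-\langle u_a,v\rangle\le\gamma\}$$
lies in a tie set.

Let $\kappa=\alpha/(rC^{r-1})$, and take $\alpha$ small enough that $\kappa D^r\le\gamma$. For fixed $v$ define
$$\Phi_a(h)=\langle u_a-u_h,v\rangle+\kappa\|u_a-u_h\|_*^r,$$
which is continuous and convex in $h$. Let $h$ and $\pi$ range over distributions on $S(v)$. The convex–concave minimax theorem, followed by the choice $h=\pi$, gives
$$\min_h\max_{a\in S(v)}\Phi_a(h)=\max_\pi\min_h\sum_a\pi_a\Phi_a(h)\le\kappa C^r.$$
If $a\notin S(v)$ and $a^*\in A(v)$, then $\Phi_a(h)\le\Phi_{a^*}(h)-\gamma+\kappa D^r\le\Phi_{a^*}(h)$. So the lexicographically first minimizer $h(v)$ of $\max_{a\in A}\Phi_a$ satisfies $\Phi_a(h(v))\le\kappa C^r$ for every $a$.

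On a given instance, let $a(v)\in A(\eta(v))$, and let $X$ be the $L_r(\mu)$ norm of $\|u_{a(v)}-u_{h(v)}\|_*$. By Hölder's inequality,
$$\mathrm{reg}_{\rm all}(h)\le\kappa C^r-\kappa X^r+\alpha X\le\alpha C.$$
The last step uses $X^r-C^r\ge rC^{r-1}(X-C)$.

**Part (b): lower bound.** Let $\pi$ attain $C$. By assumption it is supported on $A(x)$ for some $x$ with positive coordinates. The equality case of Hölder's inequality provides vectors $Z_a\in H$ such that $\|Z_a\|$ has $L_q(\pi)$ norm $\alpha$ and
$$\sum_a\pi_a\langle u_a-u_\pi,Z_a\rangle=\alpha C.$$
Put $v=x-\sum_a\pi_aZ_a$. For small $\alpha$, the points $v$ and $v+Z_a$ have positive coordinates. The points $v+Z_a$ average to $x$, so every distribution $h$ on $A$ satisfies
$$\sum_a\pi_a\,\rho(h,v+Z_a)\ge\sum_a\pi_a\langle u_a,v+Z_a\rangle-W(x)=\alpha C.$$

Given a rule, the pigeonhole principle provides distinct predictions $v_a$, arbitrarily near $v$, at which the rule's values are arbitrarily close together. Give $v_a$ mass $\pi_a$ and set $\eta(v_a)=v_a+Z_a$. This instance has error $\alpha$ and regret at least $\alpha C-\varepsilon$, for any prescribed $\varepsilon>0$.

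**Part (c).** Here $\|u\|_*$ is the length of the projection of $u$ onto $H$. Fix a tie set. After projecting, translating and scaling, assume the smallest ball containing its utility vectors is the unit ball; the case of radius zero is trivial.

The center of a smallest enclosing ball is a convex combination of the points on its boundary. Those weights give central moment $1$ for every $r$.

For the reverse inequality it suffices to treat $r=3$, since $L_r$ norms increase with $r$. Let $u$ be a random point of the unit ball with mean $sz$, where $\|z\|=1$ and $0\le s\le1$. Put $\xi=\langle u,z\rangle\in[-1,1]$, so $\mathbb E\xi=s$. We have $\|u-sz\|^3\le(1-2s\xi+s^2)^{3/2}$, and the right side is convex in $\xi$. Hence
$$\mathbb E\|u-sz\|^3\le\tfrac{1+s}2(1-s)^3+\tfrac{1-s}2(1+s)^3=1-s^4\le1.\qquad∎$$

## D Proof of Theorem 4

**Part (a).** By reflection assume $t\le\frac12$. Define
$$\sigma^2=(1-t)\min\{\alpha,t\},\qquad d_-=\min\{\sigma,t\},\qquad d_+=\sigma^2/d_-,\qquad R=\frac{d_+d_-}{d_++d_-}.$$
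Then $d_-\le d_+\le1-t$, and the table in Section 1.1 gives $R=V_2(\sqrt{(1-t)\alpha})$.

*Lower bound.* Let $b=t+d_+$ with probability $\pi=d_-/(d_++d_-)$, and $b=t-d_-$ otherwise. Draw $y$ with conditional mean $b$. The benchmark utility is $\mathbb E(b-t)_+=\pi d_+=R$.

The event $\{b=t+d_+,\ y=1\}$ has probability $\pi(t+d_+)$. This is at least $R/(1-t)$, because $d_+\le1-t$. On a subevent of probability $R/(1-t)$ set $v=t-d_-$, and elsewhere set $v=b$. Then
$$\mathbb E|v-b|=\sigma^2/(1-t)\le\alpha.$$
The move transfers exactly $R$ of the signed mass of $y-t$ from the upper level set of $v$ to the lower one. So $y-t$ now integrates to zero on each level set. Every rule has utility $0$ and regret $R$.

*Upper bound.* If $h$ is $L$-Lipschitz, replacing $h(v)$ by $h(b)$ shows that its regret is at most
$$\mathbb E\,\rho(h(b),b)+L\,\mathbb E\big[|v-b|\,|y-t|\big].\tag{7}$$
If $\alpha\ge t$, the constant rule $h=1-t$ therefore has regret at most $t(1-t)=R$.

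Otherwise let $L=d_-/(d_++d_-)^2$, and let $h(v)$ be $1-L(2d_++t-v)$ clipped to $[0,1]$. We bound $\rho(h(b),b)$ on each side of $t$.

- For $b=t+z$ with $z\ge0$, it equals $Lz(2d_+-z)_+\le Ld_+^2$.
- For $b=t-z$ with $0\le z\le t$, it equals $z(h(t)-Lz)_+$, where $h(t)=(d_+^2+d_-^2)/(d_++d_-)^2$. The parabola peaks at $(d_+^2+d_-^2)/(2d_-)\ge d_-$, with equality unless $d_-=t$. So its maximum on $[0,t]$ is at $z=d_-$, where it equals $Ld_+^2$.

Since $|y-t|\le1-t$, the bound (7) is at most $Ld_+^2+L(1-t)\alpha=Ld_+(d_++d_-)=R$.

**Part (b).** We use the standard decomposition of a decision problem into threshold problems (see [KLST23]). The optimal expected utility is a convex piecewise linear function of the risk. Let $t_i\in(0,1)$ be its kinks and $w_i>0$ the increments of its slope. Best responding to a prediction $x$, with ties broken toward the left, earns
$$u_0(y)+\sum_iw_i\,\mathbf 1[x>t_i]\,(y-t_i),$$
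where $u_0$ is the utility of the first action used.

Comparing the first and last actions used gives $\sum_iw_i|y-t_i|\le1$ for both $y=0$ and $y=1$. Adding these two inequalities gives $\sum_iw_i\le2$.

Let $L=1/\sqrt{8\alpha}$. The noisy prediction exceeds $t_i$ with probability $\frac12+L(v-t_i)$, clipped to $[0,1]$. For this rule and the threshold $t_i$, the first term of (7) is at most $\max_z z(\frac12-Lz)=1/(16L)$. Summing (7) with weights $w_i$ bounds the regret by
$$\frac1{8L}+L\alpha=\sqrt{\alpha/2}.$$

Finally, 0/1 utility has a single kink at $\frac12$, of weight $2$. By (a), its minimax regret for $\alpha\le\frac12$ is $2\cdot\frac12\sqrt{\alpha/2}=\sqrt{\alpha/2}$. ∎
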